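# Train Wide! The Evasion Budget of Node Classification on the Sparse Block Model, Sharp at Strong Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a graph convolutional network on powers of the graph has been proposed as a defense against evasion attacks, in which edges are edited after training. We ask how much protection any such scheme can give. We study the sparse assortative block model with two equal communities, mean degree $d$ and edge correlation $\lambda$, where $d\lambda^2>1$ and node features are uninformative. Training sees the radius-$R$ neighborhoods of $m\to\infty$ labeled nodes, with $md^R=o(n)$.

If $d\lambda^6>1$, or if $m(d\lambda)^{2R}=o(n)$, we determine the critical number $\Psi$ of edits up to constant factors. Against $o(\Psi)$ edits, a polynomial-time learner that reads the whole attacked graph at test time retains the optimal accuracy of clean community recovery. With $\omega(\Psi)$ edits, every learner can be driven down to one minus its clean accuracy. Each hop of training scope multiplies $\Psi$ by $d\lambda$ until the cycles seen in training become informative, and by more than $d$ afterwards. For the remaining parameters we prove bounds that need not match.

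## 1 Introduction

Graph convolutional networks (GCNs) learn to classify the nodes of a graph from a few labels, and edge edits can overturn their predictions. Jin, Chang, Zhu and Sojoudi (2021) proposed to widen the part of the graph that a network uses, either by training on powered graphs (r-GCN) or by convolving with a weighted sum of distance matrices (VPN). They observed better accuracy both on clean graphs and under evasion attacks. Their main theorem gives a spectral gap on the clean stochastic block model. It does not say how many edits a trained classifier can survive.

**Definition 1 (Block model).** Fix $a>b>0$ and let $n$ be even. The labels $\sigma\in\{\pm1\}^n$ are uniform subject to $\sum_v\sigma_v=0$. Given $\sigma$, the graph $G$ contains each pair independently, with probability $a/n$ if the labels agree and $b/n$ otherwise. Put
$$d=\tfrac{a+b}2,\qquad \mu=\tfrac{a-b}2,\qquad \lambda=\mu/d,\qquad \tau=d\lambda^2,\qquad \kappa=d\lambda^4 .$$

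Here $d$ and $\mu$ are the $\xi_1$ and $\xi_2$ of Jin et al. We always assume the Kesten–Stigum condition $\tau>1$, so that $d>\mu>\tau>1$. Node features, if any, are independent of $(\sigma,G)$, as are the one-hot features in their block model experiment.

**Definition 2 (Learner of scope $R$).** Fix a set $L$ of $m$ nodes. The *training view* consists of $\sigma_L$ and the neighbor lists in $G$ of all nodes within distance $R$ of $L$. A *learner* maps the training view, a test graph $G'$ on the same nodes, and an independent random seed to $\hat\sigma\in\{\pm1\}^n$. Its accuracy under $B$ edits is
$$\mathrm{Acc}(B)=\mathbb E\min_{G':\,|E(G)\triangle E(G')|\le B}\ \frac1n\,\#\{v:\hat\sigma_v=\sigma_v\}.$$

The learner knows the parameters and has unlimited memory. The definition covers every network with receptive field $R$ that is trained through its outputs on the labeled nodes, whatever its width or optimizer.

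Our benchmark comes from the *broadcast tree*, a Poisson($d$) Galton–Watson tree in which each child copies its parent's sign with probability $(1+\lambda)/2$. Let $p^*>1/2$ be the limit, as $J\to\infty$, of the best probability of guessing the root from the signs at depth $J$. This is the optimal accuracy of community recovery on the clean graph (Mossel, Neeman and Sly 2016; Yu and Polyanskiy 2024).

### 1.1 Why Not Robust Clustering?

The communities can be recovered with accuracy close to $p^*$ even after a small linear number of edits (Hopkins et al. 2026). However, that guarantee holds only up to exchanging the two communities. A classifier must also name them, and the names come from $m=o(n)$ nodes whose surroundings the attacker can rewire.

At the other extreme, a learner that memorizes the entire clean graph can ignore every attack (Gosch et al. 2023). A network of scope $R$ can memorize only what its training loss depends on.

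**Robustness is therefore decided by how firmly the training view ties the class names to the rest of the graph.**

### 1.2 If Not Clustering, Then What?

This leads to a quantitative form of the question behind graph powering:

**How many edits can a classifier withstand, given its number of labels and its training scope, and what does this cost in accuracy?**

**Definition 3 (Critical budget).** Let $N=md^R$. Put $s=R$ if $\kappa\le1$, and $s=\min\{R,\log(n/N)/\log\kappa\}$ otherwise. Define $\Psi=N\lambda^s$. Thus $\Psi=m\mu^R$ when $\kappa\le 1$, and for $\kappa>1$,
$$\Psi=\max\Big\{m\mu^R,\ N(N/n)^{\gamma}\Big\},\qquad \gamma=\frac{\log(1/\lambda)}{\log\kappa}.$$

All of $m,R,B$ may depend on $n$.

**Theorem 4 (Sharp evasion budget).** *Let $\tau>1$, $m\to\infty$ and $N=o(n)$. Assume at least one of*
$$\text{(A)}\ \ d\lambda^6>1,\qquad\qquad \text{(B)}\ \ m\mu^{2R}=o(n).$$

**(i)** *If $B/\Psi\to0$, some polynomial-time learner of scope $R$ has $\mathrm{Acc}(B)\ge p^*-o(1)$.*

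**(ii)** *If $B/\Psi\to\infty$, every learner of scope $R$ has $\mathrm{Acc}(B)\le 1-\mathrm{Acc}(0)+o(1)$. In particular, $\mathrm{Acc}(B)\le\frac12+o(1)$.*

Below $\Psi$, robustness costs no accuracy. Above it, the attacker can reverse any advantage that the learner has on the clean graph. Condition (A) holds for every fixed $\lambda$ once the degree is large, and it allows every scope with $N=o(n)$.

The term $m\mu^R$ is what a tree approximation predicts. For $\kappa>1$ the second term takes over at $m\tau^{2R}=n$. From there on, each hop multiplies the budget by $d^{1+\gamma}$, although the view grows only by $d$.

Without (A) or (B) we do not determine the threshold in general, but the following bounds hold.

**Theorem 5 (All parameters).** *Let $\tau>1$, $m\to\infty$ and $N=o(n)$. Conclusion (i) holds if $B/\Psi^-\to0$, and conclusion (ii) holds if $B/\Psi^+\to\infty$, where*
$$\Psi^-=\Psi\sqrt{\frac{\log(n/N)}{\log(n/\Psi)}},\qquad \Psi^+=\Psi+N\sqrt{\frac Nn}\sum_{0\le j\le s}(d\lambda^6)^{j/2}.$$

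Sections 2 and 3 describe the learner, Section 4 the attack, and Section 5 the consequences for graph powering. Proofs are in the Appendix. Constants $c,C>0$ depend only on $a,b$, and w.h.p. means with probability tending to one.

### 1.3 Related Works

**Robust spectral theory.** Powered graphs and distance matrices tolerate a small polynomial number of edits (Abbe, Boix-Adserà, Ralli and Sandon 2020; Stephan and Massoulié 2019). Ding et al. (2021) and Mohanty, Raghavendra and Wu (2024) reached linear budgets, and Hopkins et al. (2026) added optimal accuracy. These results are unsupervised and hold up to a permutation of the classes.

**Robust graph neural networks.** Many empirical defenses weaken under adaptive attacks (Mujkanovic et al. 2022). The closest general statement we know is the memorization result of Gosch et al. (2023), which corresponds to unlimited scope. We know of no earlier matching bounds for limited scope.

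**Learning from few labels.** Kanade, Mossel and Schramm (2016), Cai, Liang and Rakhlin (2016), and Baranwal, Fountoulakis and Jagannath (2023) study clean accuracy on tree-like neighborhoods. On one broadcast tree, flipping the percolation cluster of the root (Evans et al. 2000) is a known attack; see Hopkins and Li (2024). Our proof under (B) transfers that attack to the graph. Under (A), the cycles in the view call for a different attack and permit a stronger defense.

## 2 Anchoring the Classes: The Training Procedure

**Propagating the labels.** Starting from $V_0=L$, let $V_{t+1}$ consist of the nodes outside $V_0\cup\dots\cup V_t$ with exactly one neighbor in $V_t$. That neighbor is their parent. Giving each node of $V_R$ the label of its root produces a vector whose inner product with $\sigma$ is about $m\mu^R$.

**Learning from cycles.** Using ancestors only $h$ levels up would give $N\lambda^h$, but their labels are unknown. When $N\kappa^h\gg n$, the edges inside $V_R$ supply a substitute. We count edges between subtrees, as in the sphere comparison of Abbe and Sandon (2015), and cluster the subtrees by a cut-norm argument in the manner of Guédon and Vershynin (2016). The trained model stores a set $U$ of nodes and one ternary value for each of them.

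**Proposition 6.** *Let $m\to\infty$, $N=o(n)$ and $0<\Psi'=o(\Psi)$. From the training view one can compute in polynomial time a set $U$ and a vector $w\in\{-1,0,1\}^U$ with the following properties. There is a $\sigma$-field $\mathcal F$, determining $\sigma$ and $U$, such that w.h.p. $|U|=n-O(N)$ and, conditionally on $\mathcal F$:*

1. *the pairs inside $U$ have their original law, and the entries of $w$ are independent of these pairs and of each other;*
2. *$\mathbb P(w_y\ne0)\le CN/n$ and $\mathbb Ew_y=\alpha_0+\alpha_1\sigma_y$ for $y\in U$.*

*The $\mathcal F$-measurable coefficient $\alpha_1$ satisfies $n\alpha_1/(\Psi'+\sqrt N)\to+\infty$ in probability.*

## 3 From Robust to Stable Inference

At test time we cluster the attacked graph inside $U$ and name the clusters by correlating with $w$. The signal in $w$ is faint, so an accurate clustering is not enough: the attacker must be unable to steer it against $w$. We therefore bound the Gaussian width of the set of all outputs that the attacker can cause. The estimator repeatedly applies a graph filter, a normalization and a clipping activation. It ends with a pruned distance matrix.

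**Proposition 7.** *There is a deterministic polynomial-time map $\mathcal Z$ from graphs on $[n]$ to $\mathbb R^n$ with the following property. Fix a balanced $\sigma$ and a set $U$ of size $n-o(n)$, and let $G_U$ keep only the edges of $G$ inside $U$. W.h.p. there is a vector $z^*$ with*
$$\|z^*\|_\infty\le C_0,\qquad \textstyle\sum_vz^*_v=0,\qquad \langle z^*,\sigma\rangle\ge cn,$$
*and for each $1\le B\le cn$ a set $\mathcal K_B\subset\mathbb R^n$, such that one of $\pm\mathcal Z(G')$ lies in $z^*+\mathcal K_B$ whenever $G'$ is within $B$ edits of $G_U$. Here $C_0$ is a constant, $z^*$ and $\mathcal K_B$ depend only on $(\sigma,G_U)$, and for a standard Gaussian vector $g$,*
$$\sup_{k\in\mathcal K_B}\|k\|_2\le C\sqrt B,\qquad \mathbb E_g\sup_{k\in\mathcal K_B}|\langle g,k\rangle|\le CB\sqrt{\log(n/B)}.$$

## 4 Twin Graphs: An Attack on Every Learner

The attacker substitutes a second block model sample that has the same training view and nearly opposite labels. The difficulty is that the view must be reproduced exactly, including its roughly $N^2/n$ independent cycles.

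We pair nodes of opposite labels at random. This turns breadth-first search into a forest whose collisions are independent of its signs. We then couple the two labelings one site at a time, as in Marton (1986). The influence of the cycles is bounded by information percolation (Polyanskiy and Wu 2020; Abbe and Boix-Adserà 2020).

**Proposition 8.** *Let $N=o(n)$. There is a coupling of two block model samples $(\sigma,G)$ and $(\tilde\sigma,\tilde G)$ with identical training views such that*
$$|E(G)\triangle E(\tilde G)|+\#\{v:\tilde\sigma_v=\sigma_v\}=O_P(\Psi^+).$$
*Under (B), there is such a coupling with the bound $O_P(m\mu^R)$.*

## 5 Revisiting Graph Powering

**Scope of the architectures.** A degree-normalized GCN with $\ell$ layers has scope $\ell$. Training it on powers up to order $k$ gives scope $k\ell+k-1$. A VPN of order $r$ without sparsification has scope $r\ell$. Validation labels count toward $m$.

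Hence, when $m\to\infty$ and $m=o(n)$, any network of fixed depth and order is defeated by $\omega(m)$ edits. Powering raises the ceiling exponentially in the order. For $a=18$ and $b=2$, a hop multiplies the view by $10$. It multiplies the budget by $8$ at first, and by about $14.4$ once cycles matter.

**Choosing the order.** Assume (A), with label rate $\rho=m/n$ and attack rate $\varepsilon=B/n$, where $\rho\le\varepsilon\to0$ and $m\to\infty$. Solving $\Psi=B$ gives
$$R^*=\min\left\{\frac{\log(\varepsilon/\rho)}{\log\mu},\ \frac{\log(\varepsilon^{1/(1+\gamma)}/\rho)}{\log d}\right\}.$$
Accuracy $p^*$ is attainable if $R-R^*\to\infty$. No learner beats guessing if $R-R^*\to-\infty$. The required scope depends on $n$ only through the two rates.

## 6 Conclusion

Under (A) or (B), the number of labels and the training scope determine the evasion budget up to constants, and below that budget no accuracy is lost. We have not shown that gradient-trained r-GCN or VPN attains the budget; our defense uses global inference. We also do not claim that the attack is efficiently computable. Whether $\Psi$ remains the threshold when both (A) and (B) fail is open.

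# Appendix

We use the standard convergence of bounded-radius labeled neighborhoods to the broadcast tree, with the accompanying law of large numbers. We also use symmetrization, contraction and the Sudakov–Fernique inequality (Ledoux and Talagrand 1991), and the following four results.

**(F1)** Given a matrix $J$, a deterministic polynomial-time algorithm finds sign vectors $x,y$ for which $x^\top Jy$ is at least an absolute positive constant times its maximum over sign vectors (Alon and Naor 2006).

**(F2)** If both communities have size $n/2-o(n)$, then for every fixed $\varepsilon>0$, w.h.p. the nonbacktracking matrix has at most two eigenvalues of modulus above $\sqrt d+\varepsilon$ (Bordenave, Lelarge and Massoulié 2018; Stephan and Massoulié 2022).

**(F3)** On the broadcast tree, multiply the signs at depth $J$ by independent signs of fixed mean $\theta>0$. The optimal accuracy for the root still tends to $p^*$ (Yu and Polyanskiy 2024).

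**(F4)** If $T\to X\to Y$ is a Markov chain and $X\to Y$ is a binary symmetric channel of correlation $\lambda$, then $I(T;Y)\le\lambda^2I(T;X)$ (see Polyanskiy and Wu 2020).

## A Proof of Proposition 6

Condition on $\sigma$ and write $\sigma(D)=\sum_{x\in D}\sigma_x$. Let $V_{\le t}=V_0\cup\dots\cup V_t$ and $U=[n]\setminus V_{\le R}$. Constructing $V_{t+1}$ exposes only the pairs between $V_t$ and the complement of $V_{\le t}$. So all pairs inside $V_R\cup U$ are still unexposed once $V_R$ is known. For $x\in V_R$, let $\pi_h(x)$ be its ancestor in $V_{R-h}$.

**Lemma 9.** *W.h.p., $|V_t|=(1+o(1))md^t$ and $|\sigma(V_t)|\le2m\mu^t$ for all $t\le R$. For any deterministic $h\le R$,*
$$\sum_{x\in V_R}\sigma_x\sigma_{\pi_h(x)}=(1+o_P(1))N\lambda^h .$$

*Proof.* Stop the process at the first $t$ with $|V_t|>2md^t$ or $|\sigma(V_t)|>2m\mu^t$. Superscripts $\pm$ denote the part of a set in each community, and $p_{xy}$ is the edge probability. A node $y\notin V_{\le t}$ becomes a child of $x\in V_t$ with probability
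$$\frac{p_{xy}}{1-p_{xy}}\,Q_{\sigma_y},\qquad Q_\pm=(1-a/n)^{|V_t^\pm|}(1-b/n)^{|V_t^\mp|},\tag{1}$$
and different $y$ behave independently. We can write $p_{xy}/(1-p_{xy})=(d'+\mu'\sigma_x\sigma_y)/n$ with $d'=d+O(1/n)$ and $\mu'=\mu+O(1/n)$. So the expected number of children of $D\subset V_t$ with sign $\pm$ is
$$\tfrac12\phi_\pm\big(d'|D|\pm\mu'\sigma(D)\big),\qquad \phi_\pm=Q_\pm\big(1-2|V_{\le t}^\pm|/n\big).$$
Before stopping, $\phi_\pm=1-O(md^t/n)$ and $\phi_+-\phi_-=O(m\mu^t/n)$.

Let $D\subset V_t$ be determined at time $t$, and let $D_j$ be its set of descendants $j$ levels down. Put $X_j=(d^{-j}|D_j|,\ \mu^{-j}\sigma(D_j))$. Up to the stopping time,
$$X_{j+1}=X_j+\Xi_j+O(md^{t+j}/n)\,\|X_j\|,$$
where the $\Xi_j$ are martingale differences with $\mathbb E\|\Xi_j\|^2\le Cmd^t\tau^{-j}$. The coefficients of the last term sum to $O(N/n)=o(1)$. Doob's inequality and the discrete Gronwall inequality give
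$$\sup_j\|X_j-X_0\|=O_P\big(\sqrt{md^t}\big)+o(md^t)=o_P(md^t).$$
Taking $D=L$ shows that w.h.p. the process is never stopped, and proves the first claim. Taking $D=V_{R-h}^\pm$ and subtracting proves the second. ∎

Choose integers $k_n\to\infty$ with $\lambda^{k_n}\Psi/\Psi'\to\infty$. Set $h=\min\{R,\lceil s\rceil+k_n\}$ and $\Psi_1=N\lambda^h$. Then $\Psi'=o(\Psi_1)$. Also $\sqrt N=o(\Psi_1)$, because $\Psi_1^2/N\ge m\tau^R$. We first construct $f\in\{-1,0,1\}^{V_R}$ such that w.h.p.
$$\langle f,\sigma\rangle\ge c\Psi_1.\tag{2}$$

If $h=R$, take $f_x=\sigma_{\pi_R(x)}$ and apply Lemma 9.

If $h<R$, then $\kappa>1$ and $N\kappa^h/n\to\infty$. Assign the nodes of $V_R$ independently and uniformly to three parts $I_1,I_2,I_3$. For vectors $u,u'$ on $V_R$ with entries in $[-1,1]$ and disjoint supports, put
$$\Gamma(u,u')=\frac n\mu\sum_{x,y}u_x\Big(A_{xy}-\frac dn\Big)u'_y,$$
where $A$ is the adjacency matrix. Its mean is $\langle u,\sigma\rangle\langle u',\sigma\rangle$ and its variance is $O(nN^2)$.

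Let $K=|V_{R-h}|\sim Nd^{-h}$. For $z\in\{\pm1\}^{V_{R-h}}$, let $z^{(i)}_x=z_{\pi_h(x)}\mathbf 1\{x\in I_i\}$. By Bernstein's inequality and a union bound over $4^K$ choices, w.h.p. every $\Gamma(z^{(1)},z'^{(2)})$ is within $C(N\sqrt{nK}+nK)$ of its mean. This error is $o(\Psi_1^2)$, since
$$\frac{nK}{N^2\lambda^{4h}}\sim\frac{n}{N\kappa^h}\to0.$$

If $z$ consists of the true labels, Lemma 9 gives $\langle z^{(i)},\sigma\rangle=(\frac13+o_P(1))\Psi_1$, because the random split contributes only $O_P(\sqrt N)$. Hence (F1) finds $z,z'$ with
$$\langle z^{(1)},\sigma\rangle\langle z'^{(2)},\sigma\rangle\ge c\Psi_1^2.$$
So one of the four candidates $\pm z^{(1)},\pm z'^{(2)}$ satisfies (2).

To select a good candidate, let $u_x=\sigma_{\pi_R(x)}\mathbf 1\{x\in I_3\}$, and let $f$ be the candidate maximizing $\Gamma(u,f)$. The pairs touching $I_3$ have not been used, so for each candidate
$$\Gamma(u,f)=\langle u,\sigma\rangle\langle f,\sigma\rangle+O_P(N\sqrt n),\qquad \langle u,\sigma\rangle=(\tfrac13+o_P(1))m\mu^R.$$
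The error is $o_P(m\mu^R\Psi_1)$, because
$$(m\mu^R\Psi_1/N)^2=m\tau^RN\lambda^{2h}\ge N\kappa^h\gg n.$$
This proves (2).

Finally, for $y\in U$ put $w_y=f_x$ if $x$ is the only neighbor of $y$ in $V_R$, and $w_y=0$ otherwise. Every pair used has an endpoint within distance $R$ of $L$, so it belongs to the training view.

Let $\mathcal F$ be generated by $\sigma$, the exploration, the split and the pairs inside $V_R$. Item 1 and the bound on $\mathbb P(w_y\neq0)$ follow directly. By (1) with $t=R$, we have $\mathbb Ew_y=\alpha_0+\alpha_1\sigma_y$, where
$$n\alpha_1=\tfrac12(Q_++Q_-)\mu'\langle f,\sigma\rangle+\tfrac12(Q_+-Q_-)d'\sum_xf_x .$$
Here $Q_\pm\to1$, and the last term is $O(m\mu^RN/n)=o(\Psi_1)$. Thus $n\alpha_1\ge c\Psi_1$ w.h.p. ∎

## B Proof of Proposition 7

**Step 1: the Bethe Hessian.** Let $A$ and $D$ be the adjacency and degree matrices of $G_U$. Following Saade, Krzakala and Zdeborová (2014), put
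$$H=\Lambda-tA,\qquad \Lambda=(1-t^2)I+t^2D.$$
For fixed $0<t<1/\sqrt d$, w.h.p. $H$ has at most two negative eigenvalues. Indeed, $H=I$ at $t=0$. By the Ihara–Bass formula, the zeros of $\det H$ in $(0,1)$ are reciprocals of nonbacktracking eigenvalues, with multiplicity. The nullity at a zero is at most its order, so (F2) gives the claim.

This argument is due to Fan and Montanari (2017). The test vectors below follow Mohanty, Raghavendra and Wu (2024); see also Dong and McKenzie (2026).

Let $A^{[\ell]}$ be the distance-$\ell$ matrix. On the broadcast tree with root $o$, put $W^\ell=\mu^{-\ell}A^{[\ell]}\sigma$. For $\ell\ge2$,
$$AW^\ell=\mu W^{\ell+1}+\mu^{-1}(D-I)W^{\ell-1}.$$
Since $\tau>1$, the martingale $W^\ell_o$ converges in $L^2$ to a limit $W$. This limit satisfies $W=\mu^{-1}\sum_{i\le D_o}W_i$, a sum over the children of $o$. The same decomposition shows that convergence also holds with weight $D_o$.

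With $\beta=\mathbb EW^2$ we have $\mathbb E[W^2\mid D_o]=\mu^{-2}(D_o\beta+D_o(D_o-1)\lambda^2)$. Poisson moments give $\beta=1+\beta/\tau$ and $\mathbb E(D_o-1)W^2=d\beta+1$. Therefore
$$\lim_{\ell\to\infty}\mathbb E\big[W^\ell_o\,(HW^\ell)_o\big]=(1-t\mu)\Big(\beta-\frac t\mu(d\beta+1)\Big).$$
At $t=1/\mu$ the second factor equals $1-\mu^{-2}>0$. Fix $t\in(1/\mu,1/\sqrt d)$ close to $1/\mu$, and then fix $\ell$, so that the expectation is negative.

**Step 2: an operator with one outlier.** Let $\chi$ be the diagonal indicator of the nodes whose radius-$\ell$ ball contains only nodes of degree at most $\Delta$. Define $f_2=\chi A^{[\ell]}\sigma$ and
$$f_1(u)=\chi_u\Big(\sum_{x,y}A^{[\ell]}_{ux}A^{[\ell]}_{uy}\lambda^{\mathrm{dist}(x,y)}\Big)^{1/2},$$
with distances measured inside that ball. For a large constant $\Delta$, dominated convergence gives $\mathbb E[f_2(o)(Hf_2)(o)]<0$ on the tree.

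On the tree, $f_1(u)^2=\mathbb E[f_2(u)^2\mid\text{tree}]$. The off-diagonal entries of $H$ are nonpositive, so Cauchy–Schwarz gives the same strict inequality for $f_1$. The mixed term has mean zero, by the symmetry $\sigma\to-\sigma$.

Back on $G_U$, let $M$ be $t\Lambda^{-1/2}A\Lambda^{-1/2}$, with the rows and columns of nodes of degree above $\Delta$ set to zero. This is a pruned form of the regularized operator of Dall'Amico, Couillet and Tremblay (2020). We have $\|M\|\le1/t$. By congruence and interlacing, $M$ has at most two eigenvalues above $1$.

Put $S=\Lambda^{1/2}\chi A^{[\ell]}$, $y_1=\Lambda^{1/2}f_1$ and $y_2=S\sigma$. These vectors are bounded and local, so w.h.p.
$$y_i^\top(M-I)y_i\ge cn\quad(i=1,2),\qquad y_1^\top(M-I)y_2=o(n).$$
Let $q=(M-I)y_1$, so that $\|q\|_2^2\ge cn$, and let $P$ project onto $q^\perp$. On $q^\perp$ the form $M-I$ has at most one positive direction, since two such directions together with $y_1$ would give three. Moreover $\|Py_2-y_2\|_2=o(\sqrt n)$.

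It follows that the positive semidefinite matrix $F=P(M+t^{-1}I)P$ has one eigenvalue at least $1+t^{-1}+c$, and all others at most $1+t^{-1}$. Its top unit eigenvector $v$ satisfies
$$cn\le(Py_2)^\top(M-I)Py_2\le t^{-1}\langle v,y_2\rangle^2.$$
Choose its sign so that $\langle v,y_2\rangle\ge c\sqrt n$. Since $y_2$ is bounded, also $\|v\|_1\ge c\sqrt n$.

**Step 3: the effect of edits.** The objects $M,S,y_1,q,P,F$ are computed from the graph alone. Primes denote their values on $G'$. In any graph, one edit changes $O(1)$ entries of $M$, $S$ and $y_1$, each by $O(1)$. This is because an affected row is joined to the edit by a path of bounded length through nodes of degree at most $\Delta$.

Hence $\|q'-q\|_1\le CB$. For $B\le cn$, the absolute entries of $P'-P$ then sum to $O(B)$. All these matrices have bounded absolute row and column sums.

For a constant $k$ chosen below, put $\mathcal M=F^k/\|F\|^k$ and $\mathcal M'=F'^k/\|F\|^k$. By telescoping, for every $x$ with bounded entries,
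$$(\mathcal M'-\mathcal M)x,\ \ (S'-S)^\top x\ \in\ \mathcal E:=\{e:\|e\|_\infty\le C,\ \|e\|_1\le CB\}.\tag{3}$$
The set $\mathcal E$ has radius $O(\sqrt B)$. Its Gaussian width is a constant times the expected sum of the $B$ largest $|g_i|$, which is $O(B\sqrt{\log(n/B)})$.

**Step 4: a contraction.** Let $\mathrm{clip}$ truncate coordinates to $[-K,K]$, and put $\bar x=\mathrm{clip}(\sqrt n\,v)$. Since $\|\bar x-\sqrt n\,v\|_1\le n/K$, a large constant $K$ gives $\langle\bar x,y_2\rangle\ge cn$. Consequently $\sqrt n\langle\bar x,v\rangle\ge\|\bar x\|_2^2\ge cn$.

Choose a small constant $c_1$, then $\delta\ll c_1^2$, and then $k$ so that $\mathcal M=vv^\top+E$ with $\|E\|\le\delta$. Finally, take $B/n$ small enough that $\|e\|_2\le\delta\sqrt n$ on $\mathcal E$. Define
$$\mathcal X=\{x:\|x\|_2\le\sqrt n,\ \|x\|_\infty\le K,\ \langle x,v\rangle\ge c_1\sqrt n\},$$
$$T_e(x)=\mathrm{clip}\Big(\sqrt n\,\frac{\mathcal Mx+e}{\|\mathcal Mx+e\|_2}\Big).$$
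For $x\in\mathcal X$, the vector $\mathcal Mx+e$ is a positive multiple of $v+r$, where $r=(Ex+e)/\langle x,v\rangle$ has norm at most $2\delta/c_1$. So $T_e(x)$ lies within $4\delta\sqrt n/c_1$ of $\bar x$, and belongs to $\mathcal X$. For two inputs,
$$\sqrt n\,\|r-\tilde r\|_2\le\Big(\frac{\delta}{c_1}+\frac{2\delta}{c_1^2}\Big)\|x-\tilde x\|_2+\frac{\|e-\tilde e\|_2}{c_1}.$$
Normalization is $2$-Lipschitz on vectors of norm at least $1/2$, and clipping is $1$-Lipschitz. Hence
$$\|T_e(x)-T_{\tilde e}(\tilde x)\|_2\le\tfrac12\|x-\tilde x\|_2+C\|e-\tilde e\|_2.\tag{4}$$
Let $x^*$ be the fixed point of $T_0$ in $\mathcal X$, and let $z^*$ be $S^\top x^*$ with its mean subtracted. Then $z^*$ is bounded and $\langle z^*,\sigma\rangle=\langle x^*,y_2\rangle\ge cn$.

**Step 5: the estimator.** Apply (F1) to $F'^k$ and call the first sign vector $x_0$. Perform $\lceil2\log_2n\rceil$ iterations of
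$$x\mapsto\mathrm{clip}\big(\sqrt n\,F'^kx/\|F'^kx\|_2\big).$$
Multiply the result by $S'^\top$ and subtract its mean. This is $\mathcal Z(G')$. If any denominator vanishes, output $0$.

For sign vectors, $x^\top\mathcal M'y=\langle x,v\rangle\langle y,v\rangle+O(\delta n)$. Since $\|v\|_1\ge c\sqrt n$, one of $\pm x_0$ lies in $\mathcal X$. The iteration is odd, so we may assume that $x_0$ does. By (3), each iteration is a map $T_e$ with $e\in\mathcal E$.

Index these perturbations $e_1,e_2,\dots$ backwards from the last. Let $X(\mathbf e)$ be the result of applying the same maps starting from $x^*$. By (4), the actual iterate is within $1/\sqrt n$ of $X(\mathbf e)$. Also $X(0)=x^*$, and
$$\|X(\mathbf e)-X(\tilde{\mathbf e})\|_2^2\le C\sum_j2^{-j}\|e_j-\tilde e_j\|_2^2 .$$
So the set $\{X(\mathbf e)-x^*:e_j\in\mathcal E\}$ has radius $O(\sqrt B)$. By Sudakov–Fernique, its Gaussian width is at most $C\sum_j2^{-j/2}$ times that of $\mathcal E$. It contains $0$, so inserting absolute values at most doubles the width.

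To obtain $\mathcal K_B$, add a ball of radius $1/\sqrt n$, apply $S^\top$, add $\mathcal E$, and subtract means. These operations preserve both bounds up to constants. ∎

## C Proof of Proposition 8

**Step 1: unfolding the view.** Partition $[n]$ uniformly into $n/2$ *couples*. In each couple put $\eta=+1$ on the smaller node and $\eta=-1$ on the larger. Give the couples independent uniform signs $\epsilon_p$, and set $\sigma_v=\eta_v\epsilon_p$ for $v\in p$. This $\sigma$ is uniform among balanced labelings.

In this section we compute $d$ and $\lambda$ from $-n\log(1-a/n)$ and $-n\log(1-b/n)$ in place of $a$ and $b$. The change is $O(1/n)$ and $R=O(\log n)$, so all estimates change by factors $1+o(1)$.

Take $m$ independent Poisson($d$) Galton–Watson trees cut at depth $R+1$, and call their elements *sites*. The *height* of a site is $R+1$ minus its depth, and $i^-$ is the parent of $i$. Each site gets a couple $p_i$ and a spin $x_i$:

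- The root corresponding to $v\in L$ gets the couple of $v$ and the spin $\sigma_v$.
- Every other site gets an independent uniform couple and the spin $x_i=\zeta_ix_{i^-}$, where the $\zeta_i$ are independent signs of mean $\lambda$.

The *name* of $i$ is the node of $p_i$ with label $x_i$. Its $\eta$-value is $\eta_i=x_i\epsilon_{p_i}$, so
$$Y_i:=\eta_i\eta_{i^-}=\zeta_i\,\epsilon_{p_i}\epsilon_{p_{i^-}}.\tag{5}$$
The *skeleton* consists of the partition, the forest and the couples $p_i$. Given the skeleton, all $\epsilon_p$ and $\zeta_i$ are independent. Let $\mathcal O$ be the skeleton together with $Y$. It determines all names.

Given $\sigma$, the numbers of children with each name $v'$ of a site named $v$ are independent Poisson variables. Each is positive with exactly the edge probability of $vv'$. We can therefore run breadth-first search from $L$ on the forest. Represent each discovered node by the site through which it was first found. When a node within distance $R$ is expanded, read its undecided pairs from the children of that site. The resulting neighbor lists are a function of $\mathcal O$. Drawing all remaining pairs independently given $\sigma$ completes a block model sample.

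Suppose that we construct $\epsilon'$ with
$$(\mathcal O,\epsilon')\overset{\mathrm{law}}=(\mathcal O,\epsilon),\qquad \epsilon'=-\epsilon\text{ on the couples of the roots}.\tag{6}$$
Let $Z=\#\{p:\epsilon'_p\ne\epsilon_p\}$, and put $\tilde\sigma_v=-\eta_v\epsilon'_p$ for $v\in p$. By (5), $(\mathcal O,-\epsilon)$ has the law of $(\mathcal O,\epsilon)$. So completing $\mathcal O$ with $\tilde\sigma$ gives a second block model sample, and it has the same training view.

We have $\tilde\sigma=-\sigma$ outside $2Z$ nodes. If the two completions use the same uniform variables, only pairs touching these nodes can differ. The conditional expected number of differing edges is at most $2aZ$. It remains to achieve (6) with small $Z$.

**Step 2: connections between clusters.** Declare some forest edges open, independently of the couples. Call two open clusters *adjacent* if they contain sites with the same couple.

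**Lemma 10.** *Condition on the forest and its open edges. Let $\mathcal A,\mathcal A'$ be disjoint unions of clusters, and let $\Sigma$ be the sum of the squared sizes of the other clusters. If $\Sigma\le n/4$, a chain of adjacent clusters joins $\mathcal A$ to $\mathcal A'$ with probability at most $4|\mathcal A||\mathcal A'|/n$.*

*Proof.* A shortest chain with $j$ links gives $j$ coincidences of couples on $2j$ distinct sites. Specified coincidences of this kind have probability at most $(2/n)^j$. For coincidences between two roots this uses $m\le n/2$. There are at most $|\mathcal A||\mathcal A'|\Sigma^{j-1}$ choices of the sites. Sum over $j\ge1$. ∎

We also use that a Poisson($\nu$) tree of depth $h$, with fixed $\nu>1$, has size $O(\nu^h)$ in $L^2$.

**Step 3: the coupling under (B).** Open each edge with probability $\lambda$. Take $\zeta=1$ on open edges and $\zeta$ uniform on closed ones. Given the skeleton and the open edges, the $Y_i$ on closed edges are independent uniform signs, independent of $\epsilon$. Flip $\epsilon$ on the couples of every cluster chained to a root. This preserves (5) on open edges, and so gives (6).

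Let $X$ be the total size of the root clusters, and $\Sigma$ the sum of the squared sizes of all clusters. Since $\mu^2>d$,
$$\mathbb EX\le Cm\mu^R,\qquad \mathbb E\Sigma\le C\sum_{h\le R+1}md^{R-h}\mu^{2h}\le Cm\mu^{2R}=o(n).$$
On the event $\Sigma\le n/4$, Lemma 10 bounds the conditional mean of $Z$ by $X+4X\Sigma/n\le2X$. Thus $Z=O_P(m\mu^R)$.

**Step 4: the sequential coupling.** Condition on $\mathcal O$ and order the sites by decreasing height. We generate two copies $x,x'$ of the spins. Start with opposite root spins, which the global sign symmetry allows. At each later site, maximally couple the two conditional laws, each taken given $\mathcal O$ and the past of its own copy.

The spins determine $\epsilon$ and $\epsilon'$ on the couples that occur in the forest. On all other couples use a common uniform sign. Then (6) holds, and $Z\le\#\{i:x_i\ne x'_i\}$.

Put $\Delta_i=|\mathbb E[\zeta_i\mid\mathcal O,x_{<i}]-\lambda|$, and let $\Delta_i'$ be the same function of the second copy. Then
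$$\mathbb P(x_i\ne x_i'\mid\mathcal O,\text{both pasts})\le\lambda\mathbf 1\{x_{i^-}\ne x'_{i^-}\}+\tfrac12(\Delta_i+\Delta'_i).\tag{7}$$

**Lemma 11.** *Condition on the forest at heights at least $h$, and let $K$ be the number of its sites. Each non-root site $i$ of height $h$ satisfies*
$$\mathbb E\Delta_i^2\le C\,\frac{Kd^h}{n}\sum_{j=0}^h\kappa^j .$$

*Proof.* First fix the whole skeleton. Let $\mathcal W$ consist of the names of all sites of height at least $h$, together with the spins of all of them except $i$. Let $Y_{\rm low}$ collect the variables (5) at sites of height below $h$. Pinsker's inequality and data processing give
$$\mathbb E\Delta_i^2\le2I(\zeta_i;\mathcal W,Y_{\rm low}).$$

Replace one $Y_j$ in $Y_{\rm low}$ by an erasure observation. It reveals $\epsilon_{p_j}\epsilon_{p_{j^-}}$ with probability $\lambda^2$, and otherwise reveals nothing. By the chain rule and (F4), applied conditionally on all other observations, the mutual information does not decrease. Replace all these variables in turn. Call a lower edge open if its product is revealed, and declare all other edges closed.

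Let $\mathcal A$ be the cluster of $i$, and $\mathcal A'$ the union of the clusters of the other $K-1$ upper sites. Suppose that no chain joins them. Then $\epsilon_{p_i}$ is uniform and independent of the revealed products, of the signs of the other upper couples, and of $\zeta$. The only observation involving $\zeta_i$ is $\eta_i=\zeta_ix_{i^-}\epsilon_{p_i}$. So the observations are independent of $\zeta_i$. The mutual information is therefore at most $\log2$ times the probability of a chain.

Now average over the rest of the skeleton. The clusters are Poisson($\tau$) trees, and $|\mathcal A|,|\mathcal A'|$ are independent. Hence
$$\mathbb E|\mathcal A||\mathcal A'|\le CK\tau^{2h},\qquad \mathbb E\Sigma\le CK\sum_{j<h}d^{h-j}\tau^{2j}.$$
Apply Lemma 10, bound $\mathbb P(\Sigma>n/4)$ by Markov's inequality, and use $\tau^2=d\kappa$. ∎

Let $\Theta_i=\sum_j\lambda^{\mathrm{dist}(i,j)}$, where the sum is over $i$ and its descendants. At height $h$, its conditional $L^2$ norm is $O(\mu^h)$.

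Count every site of height above $s$ as a disagreement, and iterate (7) below those sites, conditionally on the forest. The upper sites and the disagreements inherited from them contribute $O(Nd^{-s}\mu^s)=O(\Psi)$ in expectation. Since $\Delta_i$ and $\Delta_i'$ have the same law given the forest,
$$\mathbb EZ\le C\Psi+\mathbb E\sum_{i:\ \mathrm{height}(i)\le s}\Delta_i\Theta_i .$$
Apply Cauchy–Schwarz and Lemma 11 at each height, and use $\mathbb EK^{3/2}\le C(Nd^{-h})^{3/2}$. The last expectation is at most
$$CN\sqrt{\frac Nn}\sum_{h\le s}\lambda^h\sum_{j\le h}\kappa^{j/2}\ \le\ CN\sqrt{\frac Nn}\sum_{j\le s}(\lambda^2\kappa)^{j/2}.$$
Since $\lambda^2\kappa=d\lambda^6$, we obtain $\mathbb EZ\le C\Psi^+$. ∎

## D Proof of Theorems 4 and 5

**The attack.** For $j\le s$ we have $N\kappa^j\le n$, so $\Psi^+=O(N)=o(n)$. Take the coupling of Proposition 8, and give the learner the same seed in both samples. If $B/\Psi^+\to\infty$, then w.h.p. $\tilde G$ is an admissible attack on $G$.

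On this input the learner returns its clean output for the second sample. Since $\tilde\sigma=-\sigma$ on all but $o_P(n)$ nodes,
$$\mathrm{Acc}(B)\le1-\mathrm{Acc}(0)+o(1).$$
Together with $\mathrm{Acc}(B)\le\mathrm{Acc}(0)$, this proves conclusion (ii) in Theorem 5.

Under (A), the geometric sum in $\Psi^+$ is $O(\lambda^s\kappa^{s/2})$, so $\Psi^+=O(\Psi)$. Under (B), use the second coupling and $m\mu^R\le\Psi$. This proves Theorem 4(ii).

**Reduction for the defense.** We have $\log(n/\Psi)=\log(n/N)+s\log(1/\lambda)$. Under (A), $s\le\log(n/N)/\log\kappa$. Under (B), $\tau^R\le n/N$ for large $n$. In both cases $\Psi^-\ge c\Psi$, so it suffices to prove conclusion (i) in Theorem 5.

Let $B=o(\Psi^-)$. We may assume $B\ge1$, because $\Psi^-\ge cm\mu^R/\sqrt{1+R}\to\infty$. Put
$$\Psi'=B\sqrt{\log(n/B)/\log(n/N)}.$$
Writing $B=\Psi^-/\omega$ with $\omega\to\infty$, we find $\Psi'\le\Psi\sqrt{2+\log\omega}/\omega=o(\Psi)$. Train by Proposition 6 with this $\Psi'$.

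**Naming the communities.** At test time compute $z=\mathcal Z(G'_U)$. Let $P_U$ be the orthogonal projection onto vectors that are supported on $U$ and sum to zero. Set
$$\hat z=\mathrm{sign}\big(\langle w,P_Uz\rangle\big)\,z.$$
Condition on $\mathcal F$ and $G_U$. Since $\hat z$ is unchanged when $z$ is negated, Proposition 7 lets us assume that $z=z^*+k$ with $k\in\mathcal K_B$. Then
$$\langle w,P_Uz\rangle=\alpha_1\langle P_U\sigma,z\rangle+\langle w-\mathbb Ew,P_Uz^*\rangle+\langle w-\mathbb Ew,P_Uk\rangle.\tag{8}$$
The first term is at least $cn\alpha_1$, because $\|P_U\sigma-\sigma\|_2$ and $\|k\|_2$ are $o(\sqrt n)$. The second has variance $O(N)$.

For the third term, symmetrize with independent signs $\varepsilon_y$. The variable $\varepsilon_yw_y$ has the law of $\mathrm{sign}(g_y)\mathbf 1\{|g_y|>u_y\}$ for some $u_y\ge c\sqrt{\log(n/N)}$. The conditional mean of $g_y$ given this variable is a multiple of it, with factor at least $u_y$. Jensen's inequality and the contraction principle therefore give
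$$\mathbb E\sup_{k\in\mathcal K_B}|\langle w-\mathbb Ew,P_Uk\rangle|\le\frac{C}{\sqrt{\log(n/N)}}\,\mathbb E\sup_{k\in\mathcal K_B}|\langle g,P_Uk\rangle|\le C\Psi'.$$
Here we used that an orthogonal projection does not increase Gaussian width. By Proposition 6, the first term of (8) dominates the other two. So w.h.p. $\langle\hat z,\sigma\rangle\ge cn$, simultaneously for all admissible $G'$.

**Reaching optimal accuracy.** We adapt the refinement step of Mossel, Neeman and Sly (2016). Fix $J\ge1$ and put $\vartheta=(B/n)^{1/3}\to0$. Divide $[n]$ into $\lceil\vartheta^{-1/2}\rceil$ fixed groups of nearly equal size. For a group $T$, a superscript $T$ on a graph means that we erase every edge touching a node within distance $J-1$ of $T$ in that graph. For each $T$, the learner does the following.

1. Compute $z^T=\pm\mathcal Z(G'^T)$, with the sign chosen so that $\langle z^T,\hat z\rangle\ge0$.
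2. Give each node $x$ the bit $\mathrm{sign}(z^T_x/C_0-\upsilon_x)$, where the $\upsilon_x$ are independent and uniform on $[-1,1]$.
3. Consider the radius-$J$ balls around nodes of $T$ that are trees and have siblings at depth $J$. Average the product of sibling bits at depth $J$ within each ball, and then over the balls. Define $\hat\theta\in[0,1]$ by equating the result to $\lambda^2\hat\theta^2$, truncating if necessary.
4. For each $u\in T$ whose ball is a tree, output the optimal root estimate for bits of correlation $\hat\theta$ at depth $J$. Otherwise output $+1$.

We first analyze an ideal version on the clean graph. Condition on $\sigma$ and on breadth-first search from $T$, run until layer $J-1$ has been found. W.h.p. $n-o(n)$ nodes remain. The pairs among them, and their pairs with layer $J-1$, are unexposed. So Proposition 7 applies to $G^T$. It gives a vector $z_T^*$ that is independent of the edges from layer $J-1$ to the remaining nodes.

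Round $z_T^*$ as in step 2. The bits have averages $\pm\theta+o_P(1)$ on the two communities, where $\theta=\langle z_T^*,\sigma\rangle/(C_0n)\ge c$. The nodes of layer $J-1$ choose their remaining neighbors independently, and uniformly within each community. All but $o_P(|T|)$ of the balls are disjoint trees. Hence the empirical law of the balls, their labels and their boundary bits is within $o_P(1)$ of the noisy broadcast law with parameter $\theta$.

We now compare with an attacked run. Ball sizes in $G$ have bounded second moments. By Cauchy–Schwarz, w.h.p. the radius-$(J+1)$ neighborhood of every set of $2B$ nodes has at most $\vartheta n$ nodes and edges. Thus an attack changes $O(\vartheta n)=o(|T|)$ balls, and $G'^T$ is within $O(\vartheta n)$ edits of $G^T$. It follows that $z^T$ is within $O(\sqrt{\vartheta n})$ of $\pm z_T^*$.

The sign is $+$. Indeed, both $G'^T$ and $G'_U$ are within $o(n)$ edits of $G$. Proposition 7 for the full graph shows that $z^T$ and $\hat z$ are each within $o(\sqrt n)$ of one common vector, up to sign. Step 1 makes these signs agree, so $\langle z^T,\sigma\rangle\ge cn$.

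At most $O(\vartheta^{3/4}n)=o(|T|)$ coordinates of $z^T-z^*_T$ exceed $\vartheta^{1/8}$ in absolute value. Any other bit can change only if $\upsilon_x$ is within $O(\vartheta^{1/8})$ of its ideal threshold. That event does not depend on the attack, and it affects $o_P(|T|)$ balls. So, uniformly over attacks, the empirical law is the ideal one up to $o_P(1)$.

In particular $\hat\theta=\theta+o_P(1)$. On each finite tree the posterior of the root is continuous in $\theta\in[0,1]$, because $\lambda<1$. The accuracy on $T$ is therefore, up to $o_P(1)$, the optimal depth-$J$ accuracy with parameter $\theta$. By data processing, this is at least its value at the constant lower bound $c$ for $\theta$, which tends to $p^*$ by (F3).

The error bounds are the same for every group. Averaging expected accuracies over the groups, and letting $J\to\infty$ slowly enough, gives $\mathrm{Acc}(B)\ge p^*-o(1)$. Every step takes polynomial time. ∎
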